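# BLOCKWISE KKT ACCURACY AT LINEAR COST FOR SPARSE QUADRATIC PROGRAMS WITH BOUNDED SPECTRUM, SEPARABLE CONVEX INEQUALITIES, AND LINEAR EQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic algorithm is proposed for minimizing a quadratic function under separable convex inequality and linear equality constraints. We assume that the spectrum of the Hessian lies in a given positive interval, that the constraint matrix has bounded norm, and that some feasible point has norm $O(\|b\|)$, where $b$ is the linear term. Suppose that the unknowns and the equations are split into $N$ blocks, each coupled with boundedly many others. Then the algorithm reduces the KKT residual of *every* block to $\varepsilon\|b\|/\sqrt N$ by $O(N/\varepsilon)$ operations on single blocks, projections included. The bound contains no logarithm and does not depend on the conditioning of the constraints or on the Lagrange multipliers. The result strengthens a theorem of Dostál and Kučera, which bounds only the Euclidean norm of the residual and uses $O(\varepsilon^{-2}\log(2/\varepsilon))$ full matrix-vector products. Among linear span methods, our number of block operations has optimal order in $N$ and $\varepsilon$, and no bounded number of full products gives the same accuracy.

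**Key words.** quadratic function, separable convex constraints, maximum norm, inertial method, local time steps, optimality

**AMS subject classifications.** 65K05, 90C25, 90C06

## 1. Introduction.

The subject of this paper is the problem

$$\text{minimize } q(x)=\tfrac12x^\top Ax-b^\top x\quad\text{subject to}\quad x\in\Omega=\{x\in\Omega_S:\ Cx=0\}. \tag{1.1}$$

Here $A\in\mathbb R^{n\times n}$ is symmetric positive definite, $b\neq0$, and $C$ has arbitrary rank. The vector $x$ consists of disjoint segments $x_{(1)},\dots,x_{(m)}$, and

$$\Omega_S=\{x:\ f_\nu(x_{(\nu)})\le0,\ \nu=1,\dots,m\}.$$

Each $f_\nu$ is convex and continuously differentiable, with a nonzero gradient wherever it vanishes.

Such problems arise when contact problems of elasticity are treated by domain decomposition. One then has to solve a whole class of problems of growing size that satisfy

$$\sigma(A)\subseteq[a_{\min},a_{\max}],\qquad \|C\|\le c_{\max},\qquad \|z\|\le c_0\|b\|\ \text{ for some } z\in\Omega \tag{1.2}$$

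with fixed positive constants. Extending the result of [5] for bound constraints, Dostál and Kučera [6, Theorem 9.2 and Corollary 9.3] showed that their augmented Lagrangian algorithm SMALSE-M finds $x\in\Omega_S$ and a multiplier $\mu$ with

$$\|g^K(x,\mu)\|\le\varepsilon\|b\|,\qquad\|Cx\|\le\varepsilon\|b\| \tag{1.3}$$

by a number of matrix-vector products that is bounded over the class. The vector $g^K$, recalled in section 2, measures the violation of the Karush–Kuhn–Tucker (KKT) conditions. The proof in [6] yields $O(\varepsilon^{-2}\log(2/\varepsilon))$ products. The form of the last assumption in (1.2) is discussed in Remark 8.1.

Criterion (1.3) controls only an average. If the entries of $b$ are of order one, it allows about $\varepsilon^2n$ equations to be violated by an amount of order one, or one equation to be violated by $\varepsilon\sqrt n$. As $n$ grows, it thus ceases to say anything about a particular constraint.

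To formulate a local criterion, we group the segments into *column blocks* $x_1,\dots,x_{N_1}$, so that $\Omega_S=X_1\times\dots\times X_{N_1}$. We delete the zero rows of $C$, group the others into *row blocks* $C_1,\dots,C_{N_2}$, and put $N=N_1+N_2$. This splits the matrices into blocks $A_{ik}$ and $C_{ji}$. A matrix is *$D$-sparse* if each of its block rows and block columns has at most $D$ nonzero blocks, $D\ge1$. Denoting by $\|v\|_{\max}$ the largest Euclidean norm of a block of $v$, we ask for

$$\|g^K(x,\mu)\|_{\max}\le\frac{\varepsilon\|b\|}{\sqrt N},\qquad\|Cx\|_{\max}\le\frac{\varepsilon\|b\|}{\sqrt N}. \tag{1.4}$$

This implies (1.3). We measure the cost in *block operations*. A block operation is a product of $A_{ik}$, $C_{ji}$, or $C_{ji}^\top$ with a vector, a projection $P_i$ onto $X_i$, a linear combination or inner product of two vectors belonging to the same block, or a scalar or list operation. Arithmetic is exact.

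Our main result, Theorem 7.2, is that *if (1.2) holds and $A$ and $C$ are $D$-sparse with fixed $D$, then (1.4) can be reached by $O(N/\varepsilon)$ block operations.* Every problem is 1-sparse for the trivial partition, so the theorem covers all problems satisfying (1.2), and its conclusion becomes more local as the partition is refined. The matrix $A$ is often not assembled in applications. If only $C$ is $D$-sparse, we still obtain the first inequality of (1.3) and the second of (1.4), using in addition $O(\log(2/\varepsilon))$ products with $A$.

Let us compare this with what other methods provide. In the Euclidean norm, the order $1/\varepsilon$ can be obtained by applying an optimal method for gradient minimization, such as that of Kim and Fessler [10], to a smooth dual function; see also [11]. Separate counts for the cost function and the constraint matrix are known as well [17]. We do not regard these two features as new. The bound $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ of Sujanani, Ghadimi, and Wolkowicz [20] rests on the distance to a Lagrange multiplier, which (1.2) does not control.

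To get (1.4) from a Euclidean bound of order $1/\varepsilon$, one replaces $\varepsilon$ by $\varepsilon/\sqrt N$ and pays $O(N^{3/2}/\varepsilon)$ block operations. Relaxation of the violated conditions, in the manner of Hildreth [8], is linear in $N$, but its standard bound is $O(N/\varepsilon^2)$.

The closest accelerated results concern regression in the maximum norm and matrix games. Sherman [18] and Jambulapati and Tian [9] minimize the largest residual over a box by $O(\varepsilon^{-1})$ products, up to factors logarithmic in the dimension. Sidford and Tian [19] and Carmon, Jin, Sidford, and Tian [2] give randomized coordinate methods for a box or a ball. For sparse matrices and in our scaling, their cost is $N/\varepsilon$ times a polylogarithmic factor. These results do not provide the KKT conditions of (1.1), and their cost per unknown grows with the dimension. Local acceleration has also been achieved for PageRank problems [21]. We know of no earlier algorithm for (1.4) whose cost is linear in both $N$ and $1/\varepsilon$.

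Our algorithm uses several known ideas: a dual function of Dorn's type [4], extrapolation [14], momentum restarts [15], dry friction [1], and individual time steps [12]. The fact that the momentum controls the time average of the gradient appears in [3]. Distributing the work by local stiffness is the idea of [19], and paying for increased weights by an increase of energy is used in [7]. The new element is the rule that links them. When a row block moves too fast, it discards its momentum and divides its time step by four. The discarded energy pays for the extra steps, while the resulting errors in that block form a geometric series.

Throughout, $\|\cdot\|$ is the Euclidean or the induced matrix norm, and $i\sim j$ or $j\sim i$ means $C_{ji}\ne0$. The index $i$ always refers to a column block and $j$ to a row block.

Section 2 introduces the dual function. The inner algorithm is described in section 3 and analyzed in sections 4 and 5. Section 6 adds the outer loop, and section 7 contains the main results. Lower bounds are proved in section 8.

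## 2. KKT conditions and a dual function.

For $x\in\Omega_S$, let $g=Ax-b+C^\top\mu$. The *K-gradient* $g^K(x,\mu)$ of [6] has the segments

$$g^K_{(\nu)}=g_{(\nu)}\ \text{ if } f_\nu(x_{(\nu)})<0,\qquad g^K_{(\nu)}=g_{(\nu)}+\|g_{(\nu)}\|\,n_\nu\ \text{ if } f_\nu(x_{(\nu)})=0,$$

where $n_\nu=\nabla f_\nu(x_{(\nu)})/\|\nabla f_\nu(x_{(\nu)})\|$. In [6], $g$ is the gradient of the augmented Lagrangian with a multiplier $\lambda$ and a penalty $\rho$. The two definitions agree for $\lambda=\mu-\rho Cx$.

From here through Theorem 7.1, we assume that the problem is scaled so that

$$\sigma(A)\subseteq[1,\kappa],\qquad\|C\|\le1,\qquad C\text{ is $D$-sparse}. \tag{2.1}$$

Put $B=A-I$ and $\|v\|_B^2=v^\top Bv$. We shall need equality constraints $Cx=c$ with a small right-hand side, and we define

$$\begin{aligned}L_c(x,\xi,\mu)&=q(x)-\tfrac12\|x-\xi\|_B^2+\mu^\top(Cx-c)\\&=\tfrac12\|x\|^2-x^\top(b-B\xi-C^\top\mu)-\tfrac12\|\xi\|_B^2-\mu^\top c.\end{aligned} \tag{2.2}$$

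The minimum $d_c(\xi,\mu)$ of $L_c$ over $x\in\Omega_S$ is attained at the projection

$$x(\xi,\mu)=P_{\Omega_S}(b-B\xi-C^\top\mu).$$

The first line of (2.2) shows that

$$d_c(\xi,\mu)\le q(z)\qquad\text{whenever } z\in\Omega_S,\ Cz=c. \tag{2.3}$$

By strong convexity, each $u\in\Omega_S$ satisfies

$$\Gamma(u,\xi,\mu):=L_c(u,\xi,\mu)-d_c(\xi,\mu)\ge\tfrac12\|u-x(\xi,\mu)\|^2. \tag{2.4}$$

Notice that $\Gamma$ does not depend on $c$. In the next three lemmas,

$$x=x(\xi,\mu),\qquad h=B(x-\xi),\qquad r=Cx-c. \tag{2.5}$$

**LEMMA 2.1.** *Every column block satisfies $\|g_i^K(x,\mu)\|\le2\|h_i\|$.*

*Proof.* The vector $h-g=b-B\xi-C^\top\mu-x$ is normal to $\Omega_S$ at $x$. Hence $g_{(\nu)}=h_{(\nu)}$ on an inactive segment. On an active segment, $g_{(\nu)}=h_{(\nu)}-an_\nu$ with $a\ge0$, so that

$$g^K_{(\nu)}=h_{(\nu)}+\big(\|h_{(\nu)}-an_\nu\|-a\big)n_\nu .$$

The coefficient of $n_\nu$ is at most $\|h_{(\nu)}\|$ in absolute value. It remains to sum the squares over the segments of the block. ∎

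**LEMMA 2.2.** *Each of the following changes increases $d_c$ by at least the indicated amount:*

(i) *$\xi:=\xi+(x-\xi)/\kappa$, by $\|x-\xi\|_B^2/(2\kappa)$;*

(ii) *$\xi_i:=\xi_i+h_i/\kappa^2$ for one $i$, by $\|h_i\|^2/(2\kappa^2)$;*

(iii) *$\mu_j:=\mu_j+r_j$ for one $j$, by $\|r_j\|^2/2$.*

*Proof.* For $u\in\Omega_S$ and any $p$, (2.2) and (2.4) give

$$\begin{aligned}L_c(u,\xi+p,\mu)-d_c(\xi,\mu)&\ge\tfrac12\|u-x\|^2+p^\top B(u-x)+p^\top h-\tfrac12\|p\|_B^2\\&\ge p^\top h-\tfrac12\|Bp\|^2-\tfrac12\|p\|_B^2\ \ge\ p^\top h-\tfrac\kappa2\|p\|_B^2 .\end{aligned}$$

This yields (i) and, since $\|p\|_B^2\le\kappa\|p\|^2$, also (ii). In the same way, $L_c(u,\xi,\mu+p)-d_c(\xi,\mu)\ge p^\top r-\frac12\|C^\top p\|^2$, which yields (iii). ∎

**LEMMA 2.3.** *If $u\in\Omega_S$, then*

$$q(u)-d_{Cu}(\xi,\mu)\le2\kappa\,\Gamma(u,\xi,\mu)+\|x-\xi\|_B^2 .$$

*Proof.* The left-hand side equals $\Gamma+\frac12\|u-\xi\|_B^2$. This is at most $\Gamma+\|u-x\|_B^2+\|x-\xi\|_B^2$, and $\|u-x\|_B^2\le2(\kappa-1)\Gamma$ by (2.4). ∎

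## 3. Inertial algorithm with local time steps.

The inner algorithm increases $d_c$ with respect to $\mu$, while $c$ and $\xi$ are fixed. It runs in an artificial time $t\in[0,T]$. Each row block has a momentum $w_j$, a step $v_j$, and a *level* $\ell_j$, and $\mu_j$ moves with velocity $4^{\ell_j}v_j$. Each column block has a level $k_i$ and is recomputed at the multiples of $4^{-k_i}$.

Given $\delta>0$ and $\eta>0$, we put

$$\gamma=\frac1{144D^2},\qquad\theta=\sqrt{\frac{\gamma\eta}{N}},\qquad T=\Big\lceil\frac{2\theta}{\gamma\delta}\Big\rceil, \tag{3.1}$$

and we define $S(v)=\max\{0,\,1-\gamma\delta/\|v\|\}\,v$, with $S(0)=0$.

**ALGORITHM 3.1.** *Given $c$, $\xi$, $\mu=\mu^0$, $\delta>0$, and $\eta>0$.*

*Initialization.* Set $y=b-B\xi$ and $t=0$. Set all $k_i$, $\ell_j$, $t_j$, $v_j$, $w_j$ to zero.

*Step 1 (advance).* Let $\mathcal I=\{i:\ 4^{k_i}t\in\mathbb Z\}$ and $\mathcal J=\{j:\ j\sim i\text{ for some } i\in\mathcal I\}$. For $j\in\mathcal J$, set

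$$\alpha:=4^{\ell_j}(t-t_j),\qquad\mu_j:=\mu_j+\alpha v_j,\qquad w_j:=w_j+\alpha(v_j-w_j),\qquad t_j:=t.$$

If $t=T$, return $\mu$ and the time average $\bar u$ of the stored vector $u$ over $[0,T)$.

*Step 2 (prediction).* For $i\in\mathcal I$, set

$$\hat p_i:=\sum_{j\sim i}C_{ji}^\top\big(\mu_j+4^{\ell_j-k_i}w_j\big),\qquad u_i:=P_i(y_i-\hat p_i).$$

*Step 3 (new steps).* For $j\in\mathcal J$, set $r_j:=C_ju-c_j$ and $v_j:=S(w_j+\gamma r_j)$. While $\|v_j\|>2^{\ell_j}\theta$, carry out the *promotion*

$$\mu_j:=\mu_j+2^{\ell_j}\theta\,\frac{v_j}{\|v_j\|},\qquad w_j:=0,\qquad\ell_j:=\ell_j+1,\qquad v_j:=S(\gamma r_j).$$

*Step 4 (clock).* For each promoted $j$ and each $i\sim j$, set $k_i:=\max\{k_i,\ell_j\}$. Set $t:=t+4^{-\max_ik_i}$ and go to Step 1.

The loop in Step 3 is finite, because $r_j$ stays fixed while the threshold doubles. Termination of the whole algorithm is proved in Theorem 5.1. Until then, all statements refer to times that the clock has reached. We put

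$$\Theta_j=\sum_{\ell=0}^{\ell_j-1}4^\ell\theta^2,\qquad\Theta=\sum_j\Theta_j,$$

so that

$$\sum_j4^{\ell_j}\theta^2\le N\theta^2+3\Theta. \tag{3.2}$$

**LEMMA 3.1.** (i) *Once $k_i\ge k$, the clock skips no further multiple of $4^{-k}$, and $i\in\mathcal I$ at each of them.*

(ii) *We always have $0\le\alpha\le1$ and $\|w_j\|\le2^{\ell_j}\theta$. Outside Step 3, also $\|v_j\|\le2^{\ell_j}\theta$.*

*Proof.* Levels never decrease, so $t$ is always a multiple of the current increment of the clock. This gives (i). Each $j$ has a neighbor $i$, and $k_i\ge\ell_j$ after Step 4. Hence $j$ returns to $\mathcal J$ within time $4^{-\ell_j}$, and $\alpha\le1$. The bound on $v_j$ is enforced by Step 3. Finally, $w_j$ is changed only to zero or to a convex combination of $w_j$ and $v_j$. ∎

For the analysis, we extend the iterates to real $t$. By $u(t)$, $\hat p(t)$, $r(t)$, $v_j(t)$, $w_j(t)$, $\ell_j(t)$, and $\Theta(t)$ we mean the values stored after all passes with clock value at most $t$. Whenever $u_i$ changes, all $j\sim i$ belong to $\mathcal J$, so $r(t)=Cu(t)-c$. Using the stored values and $\alpha=4^{\ell_j}(t-t_j)$, we interpolate

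$$\mu_j(t)=\mu_j+\alpha v_j,\qquad\widetilde w_j(t)=w_j+\alpha(v_j-w_j).$$

These two functions are piecewise linear and jump only at promotions. Moreover, $\|\widetilde w_j(t)\|\le2^{\ell_j(t)}\theta$.

## 4. Inequalities involving the Lagrangian.

In this section and the next, we write $L(u,\mu)$ and $d(\mu)$ for $L_c(u,\xi,\mu)$ and $d_c(\xi,\mu)$. We first estimate what $L$ gains by the motion of $\mu$, and then what it loses by the updates of $u$. Let

$$E(t)=\int_{[0,t]}r^\top d\mu,\qquad Q(t)=\sum_j\int_0^t4^{\ell_j(s)}\|v_j(s)-w_j(s)\|^2\,ds.$$

In $E$, a jump at time $s$, including $s=0$, is multiplied by $r(s)$. Let $V(t)$ be the total length of the moves of all $\mu_j$ up to time $t$, promotions included.

**LEMMA 4.1.** *For $0\le s\le t$ and every $j$,*

$$E(t)\ge\delta V(t)+\frac{Q(t)+\Theta(t)}{2\gamma}, \tag{4.1}$$

$$E(t)-E(s)\ge-\frac{N\theta^2+3\Theta(t)}{2\gamma}, \tag{4.2}$$

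$$\Big\|\int_0^tr_j(s)\,ds\Big\|\le2\delta T. \tag{4.3}$$

*Proof.* Fix $j$ and omit it from the notation. Each computed step has the form $v=S(w+\gamma r)$. Therefore

$$\gamma r=v-w+\gamma\varphi,\qquad\text{where }\ \|\varphi\|\le\delta,\quad\varphi^\top v=\delta\|v\|. \tag{4.4}$$

Consider a linear move by $\alpha v$, $0\le\alpha\le1$, and let $\widetilde w=w+\alpha(v-w)$. Expanding $\|\widetilde w\|^2$ and using (4.4), we get

$$\alpha v^\top r=\delta\alpha\|v\|+\frac1{2\gamma}\Big(\|\widetilde w\|^2-\|w\|^2+\alpha(2-\alpha)\|v-w\|^2\Big). \tag{4.5}$$

For a promotion from level $\ell$, put $\vartheta=2^\ell\theta<\|v\|$. Then

$$\vartheta\frac{v^\top r}{\|v\|}\ge\delta\vartheta+\frac{\vartheta^2-\vartheta\|w\|}{\gamma}\ge\delta\vartheta+\frac{\vartheta^2-\|w\|^2}{2\gamma}, \tag{4.6}$$

and the new momentum is zero.

Let us sum (4.5) and (4.6) over all moves of all row blocks. The squared momenta telescope, they start from zero, and $\alpha(2-\alpha)\ge\alpha$. This proves (4.1). Since $\alpha(2-\alpha)$ increases on $[0,1]$, the same relations show that $E(t)-\sum_j\|\widetilde w_j(t)\|^2/(2\gamma)$ is nondecreasing. Together with (3.2), this proves (4.2).

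While the block stays at level $\ell$, the function $\widetilde w$ is continuous, starts from zero, and has norm at most $2^\ell\theta$. By (4.4), its derivative is $4^\ell\gamma(r-\varphi)$. Hence the integral of $r-\varphi$ over the part of $[0,t]$ spent at level $\ell$ has norm at most $2^{-\ell}\theta/\gamma$. Summing over $\ell$, we bound the left-hand side of (4.3) by $\delta t+2\theta/\gamma\le2\delta T$. ∎

A *period* of block $i$ is an interval $[t',t'')$ between two consecutive clock values at which $i\in\mathcal I$. Its *loss* is

$$\tfrac12\big\|(C^\top\mu(t''-))_i-\hat p_i(t')\big\|^2,$$

where $t''-$ indicates the limit from the left. Let $F(t)$ be the sum of the losses of all periods of all blocks with $t''\le t$.

**LEMMA 4.2.** *We have*

$$\|C^\top\mu(t)-\hat p(t)\|^2\le9D\big(N\theta^2+3\Theta(t)\big)\qquad\text{for } t<T, \tag{4.7}$$

$$F(t)\le\frac{Q(t)+\Theta(t)}{4\gamma}\qquad\text{for } t\le T. \tag{4.8}$$

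*Proof.* Consider a period of $i$, possibly unfinished, that starts at $t'$. Mark by a prime the values used in Step 2 at $t'$. For $j\sim i$ and $s$ in the period, put

$$e_j(s)=\mu_j(s)-\mu_j'-4^{\ell_j'-k_i'}w_j'.$$

A block column of $C$ has norm at most one, so

$$\|(C^\top\mu(s))_i-\hat p_i(t')\|^2\le\sum_{j\sim i}\|e_j(s)\|^2. \tag{4.9}$$

By Lemma 3.1, block $j$ spends time at most $4^{-\ell}$ of the period at level $\ell$. During that time $\mu_j$ travels at most $2^\ell\theta$. A promotion from level $\ell$ moves it by $2^\ell\theta$. Since $\ell_j'\le k_i'$, we obtain

$$\|e_j(s)\|\le\theta\Big(2^{\ell_j'}+\sum_{\ell=\ell_j'}^{\ell_j(s)}2^\ell+\sum_{\ell=\ell_j'}^{\ell_j(s)-1}2^\ell\Big)\le3\cdot2^{\ell_j(s)}\theta. \tag{4.10}$$

Now (4.7) follows from (4.9), (4.10), and (3.2).

To prove (4.8), we sum $\|e_j(t''-)\|^2$ over all $i$, all periods of $i$ completed by time $t$, and all $j\sim i$. Each term falls under at least one of the following cases.

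(a) *Neither $\ell_j$ nor $k_i$ changes in the passes with clock value in $[t',t'')$.* Denote these levels by $\ell\le k$. Then $t''-t'=4^{-k}$ and

$$e_j(t''-)=4^\ell\int_{t'}^{t''}\big(v_j(s)-w_j'\big)\,ds.$$

Put $Z=4^\ell\int_{t'}^{t''}\|v_j(s)-w_j(s)\|\,ds$. Step 1 gives $\|w_j(s)-w_j'\|\le Z$ throughout the period. Hence $\|e_j(t''-)\|\le Z+4^{\ell-k}Z\le2Z$, and the Cauchy–Schwarz inequality gives

$$\|e_j(t''-)\|^2\le4\int_{t'}^{t''}4^\ell\|v_j(s)-w_j(s)\|^2\,ds.$$

The periods of one block are disjoint, and each $j$ has at most $D$ neighbors. These terms therefore contribute at most $4DQ(t)$.

(b) *The level $\ell_j$ changes.* For a fixed pair $i\sim j$, such periods end with distinct levels $\ell_j(t''-)\in\{1,\dots,\ell_j(t)\}$. By (4.10), they contribute at most

$$9\sum_{\ell=1}^{\ell_j(t)}4^\ell\theta^2=36\,\Theta_j(t).$$

The sum over all pairs is at most $36D\,\Theta(t)$.

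(c) *The level $k_i$ changes.* For fixed $i$, such periods end with distinct values $k\ge1$ of $k_i=\max_{j\sim i}\ell_j$. By (4.10), the terms of one such period add up to at most $9D\,4^k\theta^2$. Block $i$ thus contributes at most $36D\max_{j\sim i}\Theta_j(t)$. The sum over $i$ is at most $36D^2\Theta(t)$.

Using (4.9), we conclude that $F\le\frac12(4DQ+72D^2\Theta)\le36D^2(Q+\Theta)$. This is (4.8). ∎

**LEMMA 4.3.** *Let $\Lambda(t)=L(u(t),\mu(t))$. For $t<T$,*

$$d(\mu(t))\ge d(\mu^0)+E(t)-F(t)-\tfrac12\|C^\top\mu(t)-\hat p(t)\|^2. \tag{4.11}$$

*If the clock reaches $T$, then for $t<T$ also*

$$d(\mu(T))\ge d(\mu^0)+E(T)-F(T), \tag{4.12}$$

$$d(\mu(T))\ge\Lambda(t)+E(T)-E(t)-F(T). \tag{4.13}$$

*Proof.* Let $p=C^\top\mu$, and replace $u_i=P_i(y_i-\hat p_i)$ by any $u_i+a\in X_i$. Then $L$ changes by

$$\tfrac12\|a\|^2+a^\top(u_i-y_i+\hat p_i)+a^\top(p_i-\hat p_i)\ge-\tfrac12\|p_i-\hat p_i\|^2, \tag{4.14}$$

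since the middle term is nonnegative by the property of the projection.

The first execution of Step 2 gives $u=x(\xi,\mu^0)$, so $L$ starts from $d(\mu^0)$. The moves of $\mu$ change $L$ exactly by the increments of $E$. By (4.14), each later update of $u_i$ decreases $L$ by at most the loss of the period just completed.

To obtain (4.11), we finally replace $u(t)$ by $x(\xi,\mu(t))$ and apply (4.14) to each block. At time $T$, the same replacement costs at most the losses of the last periods, which are included in $F(T)$. Counting from the start gives (4.12), and counting from time $t$ gives (4.13). ∎

## 5. Monotonicity and feasibility.

We can now show that the average $\bar u$ nearly satisfies every block of the equality constraints. Both its gap $\Gamma$ and the cost of computing it are controlled by the increase of the dual function.

**THEOREM 5.1.** *Let (2.1) hold, and let $c=Cz$ for some $z\in\Omega_S$. Then Algorithm 3.1 terminates with $\bar u\in\Omega_S$ and $\mu$ such that $\Delta:=d(\mu)-d(\mu^0)\ge0$ and*

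$$\|C\bar u-c\|_{\max}\le2\delta,\qquad\Gamma(\bar u,\xi,\mu)\le\frac\eta2+7\Delta. \tag{5.1}$$

*It can be implemented with one product with $A$ and*

$$O\Big(D^2\Big(N+\frac{D\sqrt{N\eta}}{\delta}\Big)\Big(1+\frac\Delta\eta\Big)\Big) \tag{5.2}$$

*block operations, where the implied constant is absolute.*

*Proof.* Substituting (4.1), (4.7), and (4.8) into (4.11) and using (2.3), we get for $t<T$

$$q(z)-d(\mu^0)\ge\big(36D^2-\tfrac{27}2D\big)\Theta(t)-\tfrac92DN\theta^2 .$$

Thus $\Theta(t)$ is bounded, and so are the levels. The increments of the clock are then bounded away from zero, and the clock reaches $T$.

From now on, $V$, $Q$, and $\Theta$ denote the final values, and $W=(Q+\Theta)/(4\gamma)$. By (4.12), (4.1), and (4.8),

$$\Delta\ge\delta V+W\ge0. \tag{5.3}$$

The point $\bar u$ belongs to $\Omega_S$ by convexity, and the first inequality of (5.1) is (4.3) with $t=T$.

Since $L$ is convex in $u$ and affine in $\mu$,

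$$\Gamma(\bar u,\xi,\mu(T))\le\frac1T\int_0^T\Big(\Lambda(t)-d(\mu(T))+\big(\mu(T)-\mu(t)\big)^\top r(t)\Big)dt.$$

Relations (4.13), (4.2), (4.8), and (3.1) give

$$\Lambda(t)-d(\mu(T))\le W+\frac{N\theta^2+3\Theta}{2\gamma}\le\frac\eta2+7W.$$

Changing the order of integration and using (4.3), we also get

$$\int_0^T\big(\mu(T)-\mu(t)\big)^\top r(t)\,dt=\sum_j\int_{(0,T]}\Big(\int_0^sr_j(t)\,dt\Big)^{\!\top}d\mu_j(s)\le2\delta TV.$$

Hence $\Gamma\le\eta/2+7W+2\delta V$, and (5.3) completes the proof of (5.1).

It remains to count the operations. We keep one doubly linked list of column blocks for each level, and we store the fractional part of $t$ in base four. The lists that make up $\mathcal I$ are those from the top level down to the digit at which the carry stops. The list of level $k$ is visited at most $T4^k+1$ times, so the total overhead is $O(T\max_i4^{k_i})$, with the final levels.

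Processing one $i\in\mathcal I$ takes $O(D)$ block operations. This includes advancing its neighbors, correcting their residuals by $C_{ji}(u_i^{\rm new}-u_i^{\rm old})$, and updating the time integral of $u_i$. Block $i$ is processed at most $T4^{k_i}+1$ times. There are $\sum_j\ell_j$ promotions, and each takes $O(D)$ operations. By (3.2) and (5.3),

$$\sum_j4^{\ell_j}\le N+\frac{12\gamma\Delta}{\theta^2}=N\Big(1+\frac{12\Delta}\eta\Big),\qquad\sum_i4^{k_i}\le N+D\sum_j4^{\ell_j}.$$

The cost is therefore $O(D^2TN(1+\Delta/\eta))$. Since $T\le1+24D\sqrt{\eta/N}/\delta$, we obtain (5.2). ∎

## 6. Algorithm for the constrained problem.

Theorem 5.1 suggests the following control of the outer loop. While the dual function increases sufficiently, we continue the ascent. When it does not, $\bar u$ nearly solves the problem with the right-hand side $C\bar u$, and we pass to that problem. The changes of the right-hand side are summable in every block. Once the duality gap is small enough, simple relaxation finishes the computation.

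The algorithm has two variants, which differ only in the last step. Variant II requires $A$ to be $D$-sparse.

**ALGORITHM 6.1.** *Given $0<\tau\le\delta$ and $G>0$ such that $q(z)-d_0(0,0)\le G$ for some $z\in\Omega$.*

*Initialization.* Set $\xi=0$, $\mu=0$, $c=0$, and $s=0$. Define

$$G_s=16^{-s}G,\qquad\delta_s=2^{-s}\delta,\qquad\eta_s=G_{s+1}/(18\kappa).$$

*Step 1 (start of stage $s$).* If $G_s\le N\tau^2$, go to Step 4.

*Step 2 (inner iteration).* Update $\mu$ by Algorithm 3.1 with $\delta_s$ and $\eta_s$. Let $\bar u$ be the returned average, $\Delta$ the increase of $d_c$, and $x=x(\xi,\mu)$.

*Step 3 (test of progress).* If $\Delta\le\eta_s$ and $\|x-\xi\|_B^2\le2\kappa\eta_s$, set $c:=C\bar u$ and $s:=s+1$, and go to Step 1. Otherwise set $\xi:=\xi+(x-\xi)/\kappa$ and go to Step 2.

*Step 4 (relaxation).* With $x$, $r$, and $h$ given by (2.5) for the current $\xi$ and $\mu$, apply the following corrections one at a time, as long as any is applicable:

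- if $\|r_j\|>\tau$, set $\mu_j:=\mu_j+r_j$;
- in Variant II only: if $\|h_i\|>\kappa\tau$, set $\xi_i:=\xi_i+h_i/\kappa^2$.

Return $x$ and $\mu$.

**LEMMA 6.1.** *Whenever Step 1 is entered, $\|c\|_{\max}\le4\delta$, and there is $z^s\in\Omega_S$ with*

$$Cz^s=c,\qquad q(z^s)-d_c(\xi,\mu)\le G_s. \tag{6.1}$$

*Stage $s$ calls Algorithm 3.1 at most $288\kappa+1$ times, and the increases $\Delta$ in these calls sum to at most $288\kappa\eta_s$.*

*Proof.* For $s=0$, take $z^0=z$. Assume (6.1). Within the stage, $d_c$ does not decrease, by Theorem 5.1 and Lemma 2.2(i). By (2.3), its total increase is at most $G_s=288\kappa\eta_s$. If the test in Step 3 fails, then either the preceding call or the subsequent update of $\xi$ increases $d_c$ by more than $\eta_s$. This proves the last two assertions.

When the test succeeds, (5.1) gives $\Gamma(\bar u,\xi,\mu)\le8\eta_s$. Lemma 2.3 then gives

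$$q(\bar u)-d_{C\bar u}(\xi,\mu)\le18\kappa\eta_s=G_{s+1},$$

so we can take $z^{s+1}=\bar u$. Finally, stage $s$ changes each block of $c$ by at most $2\delta_s$, and $\sum_s2\delta_s\le4\delta$. ∎

**LEMMA 6.2.** *Step 4 takes $O(1)$ products with $A$ and $O(D^2N)$ block operations. Its output satisfies $x\in\Omega_S$, $\|Cx\|_{\max}\le5\delta$, and*

$$\|g^K(x,\mu)\|\le3\kappa\tau\sqrt N\ \text{ in Variant I},\qquad\|g^K(x,\mu)\|_{\max}\le2\kappa\tau\ \text{ in Variant II}. \tag{6.2}$$

*Proof.* By (6.1) and (2.3), $d_c$ can increase by at most $N\tau^2$ after Step 4 is entered. By Lemma 2.2, each correction increases it by more than $\tau^2/2$. Hence there are at most $2N$ corrections.

One correction changes at most $D$ blocks of $b-B\xi-C^\top\mu$, and thus at most $D$ blocks of $x$. The vector $r$, the vector $h$ in Variant II, and a list of the applicable corrections can then be updated by $O(D^2)$ operations. Variant I does not evaluate $h$.

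On exit, $\|Cx\|_{\max}\le\|c\|_{\max}+\tau\le5\delta$. In Variant II we have $\|h\|_{\max}\le\kappa\tau$. In Variant I, Lemma 2.2(i) and the bound on the possible increase of $d_c$ give $\|x-\xi\|_B^2\le2\kappa N\tau^2$, so that $\|h\|^2\le2\kappa^2N\tau^2$. In both cases, (6.2) follows from Lemma 2.1. ∎

## 7. Optimality.

We first give a bound that displays the dependence on all parameters.

**THEOREM 7.1.** *Let (2.1) hold, and in Variant II let $A$ be $D$-sparse. Let $\bar s\ge0$ be the least integer with $16^{-\bar s}G\le N\tau^2$. Then Algorithm 6.1 returns $x\in\Omega_S$ and $\mu$ satisfying $\|Cx\|_{\max}\le5\delta$ and (6.2). It uses $O(\kappa(\bar s+1))$ products with $A$ and*

$$O\Big(\frac{D^3\sqrt{\kappa NG}}{\delta}+\kappa D^2N(\bar s+1)\Big) \tag{7.1}$$

*further block operations, with absolute implied constants. If $A$ is $D$-sparse, then (7.1) also covers the products with $A$.*

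*Proof.* By Lemma 6.1, the factors $1+\Delta/\eta_s$ of the calls in stage $s$ sum to $O(\kappa)$. Moreover,

$$\frac{\sqrt{\eta_s}}{\delta_s}\le2^{-s}\frac{\sqrt{G/\kappa}}{\delta}.$$

By (5.2), these calls cost

$$O\big(\kappa D^2N+2^{-s}D^3\sqrt{\kappa NG}/\delta\big)$$

block operations. Each call is accompanied by $O(1)$ products with $A$ and by $O(DN)$ operations for evaluating $\Delta$, $x$, and Step 3. We sum over $s<\bar s$ and add the cost from Lemma 6.2. A product with a $D$-sparse matrix takes $O(DN)$ block operations, which proves the last assertion. ∎

The main result follows by scaling.

**THEOREM 7.2.** *Let positive constants $a_{\min}\le a_{\max}$, $c_{\max}$, $c_0$ and an integer $D\ge1$ be given. Consider any problem (1.1) that satisfies (1.2), with any partition into $N$ blocks for which $C$ is $D$-sparse. Let $0<\varepsilon<1$. Then Algorithm 6.1, with the scaling and the parameters specified in the proof, has the following properties.*

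(i) *Variant I finds $x\in\Omega_S$ and $\mu$ with*

$$\|g^K(x,\mu)\|\le\varepsilon\|b\|,\qquad\|Cx\|_{\max}\le\varepsilon\|b\|/\sqrt N$$

*by $O(\log(2/\varepsilon))$ products with $A$ and $O(N/\varepsilon)$ block operations that do not involve $A$.*

(ii) *If $A$ is also $D$-sparse, then Variant II finds $x\in\Omega_S$ and $\mu$ satisfying (1.4) by $O(N/\varepsilon)$ block operations.*

*The implied constants depend only on $a_{\min}$, $a_{\max}$, $c_{\max}$, $c_0$, and $D$. The point $z$ in (1.2) need not be known.*

*Proof.* Apply the algorithm to $A/a_{\min}$, $\tilde b=b/a_{\min}$, and $C/c_{\max}$. Then (2.1) holds with $\kappa=a_{\max}/a_{\min}$. For the scaled problem, (2.2) gives $d_0(0,0)\ge-\frac12\|\tilde b\|^2$, so that

$$q(z)-d_0(0,0)\le\tfrac\kappa2\|z\|^2+\|\tilde b\|\,\|z\|+\tfrac12\|\tilde b\|^2\le\kappa\|z\|^2+\|\tilde b\|^2 .$$

We may therefore choose

$$G=(\kappa c_0^2+a_{\min}^{-2})\|b\|^2,\qquad\delta=\frac{\varepsilon\|b\|}{5c_{\max}\sqrt N},\qquad\tau=\min\Big\{\delta,\ \frac{\varepsilon\|b\|}{3a_{\max}\sqrt N}\Big\}.$$

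Multiply the returned multiplier by $a_{\min}/c_{\max}$. The K-gradient of the original problem is then $a_{\min}$ times that of the scaled one, and the residual $Cx$ is $c_{\max}$ times the scaled residual. The error bounds thus follow from Theorem 7.1. So do the bounds on the cost, since $\sqrt{NG}/\delta=O(N/\varepsilon)$ and since $G/(N\tau^2)=O(\varepsilon^{-2})$ gives $\bar s+1=O(\log(2/\varepsilon))$. ∎

We record the two extreme partitions. The trivial one has $N\le2$ and $D=1$, and it gives the setting of [6] without any sparsity.

**COROLLARY 7.3.** *Under (1.2), criterion (1.3) can be met by $O(\log(2/\varepsilon))$ products with $A$ and $O(1/\varepsilon)$ products with $C$ and $C^\top$, projections onto $\Omega_S$, and vector operations.*

The finest partition gives an estimate of every entry.

**COROLLARY 7.4.** *Let (1.2) hold. Suppose that the lengths of the segments and the numbers of nonzero entries in the rows and columns of $A$ and $C$ are bounded by a constant $M$. Suppose also that the projection of one segment onto its feasible set costs $O(1)$. Then $O(n/\varepsilon)$ arithmetic operations suffice to find $x\in\Omega_S$ and $\mu$ with*

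$$\max\big\{\|g^K(x,\mu)\|_\infty,\ \|Cx\|_\infty\big\}\le\varepsilon\|b\|/\sqrt n\le\varepsilon\|b\|_\infty .$$

*Proof.* Let each segment and each nonzero row be a block. Then both matrices are $M^2$-sparse, $n/M\le N\le(M+1)n$, and a block operation costs $O(1)$. Apply Theorem 7.2(ii) with $\varepsilon/\sqrt M$ in place of $\varepsilon$. ∎

## 8. Lower bounds.

A *span method* starts from the blocks of $b$ and from zero vectors. It obtains every further vector, including its output, by block operations with arbitrary scalar coefficients. We call it *global* if it operates only on whole vectors, that is, if it uses the trivial partition.

In the two propositions below, $A=I$ and $\Omega_S=\mathbb R^n$. Thus $0\in\Omega$, $g^K=g$, and

$$v^\top b=v^\top x-v^\top g\qquad\text{whenever } Cv=0. \tag{8.1}$$

On such problems Algorithm 6.1 is a span method. SMALSE-M with the inner solver of [6], started from zero, is a global span method. The proofs use the familiar fact that a product enlarges the support of a vector only slowly; see [13, 16].

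**PROPOSITION 8.1.** *Let $0<\varepsilon\le1/6$, $K=\lfloor1/(6\varepsilon)\rfloor$, and let $N$ be even. There is a problem with $A=I$, $\|C\|\le1$, $D=1$, and $N$ blocks of dimension at most $K+1$ on which every span method needs at least $NK/2$ block operations to satisfy (1.4).*

*Proof.* Take $N/2$ independent copies of the following problem, each forming one column block and one row block. The unknowns are $x[0],\dots,x[K]$, the linear term is $(1,0,\dots,0)^\top$, and the constraint matrix $\widehat C$ is given by

$$(\widehat Cx)[1]=\tfrac12\big(x[1]-K^{-1/2}x[0]\big),\qquad(\widehat Cx)[k]=\tfrac12\big(x[k]-x[k-1]\big),\quad2\le k\le K.$$

The absolute row and column sums of $\widehat C$ are at most one, so $\|\widehat C\|\le1$. Its kernel contains $v=(1,K^{-1/2},\dots,K^{-1/2})^\top$. The tolerance in (1.4) is less than $\varepsilon$.

After $k$ products with $\widehat C$ in one copy, all vectors of its column block vanish beyond the index $k$. Suppose that (1.4) holds and that some copy has received fewer than $K$ such products. In this copy $x[K]=0$. Summing the entries of $\widehat Cx$ from the end, we get $|x[k]|\le2\sqrt K\varepsilon$ for $k\ge1$ and $|x[0]|\le2K\varepsilon$. Now (8.1) gives

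$$1\le4K\varepsilon+\sqrt2\,\varepsilon<6K\varepsilon\le1,$$

which is a contradiction. ∎

The second example shows that Corollary 7.4 cannot be obtained by a sharper analysis of a global span method. This is so even though the load $b$ is spread over a third of the unknowns.

**PROPOSITION 8.2.** *For arbitrarily large $n$, there is a problem with $A=I$, $\|C\|\le3$, at most three nonzero entries in each row and column of $C$, and $b\in\{0,1\}^n$ with $\|b\|^2\ge n/3$, which has the following property. For $\varepsilon<1/36$, every global span method needs at least $(n/3)^{1/3}$ products with $C$ to achieve $\|g^K\|_\infty\le\varepsilon$ and $\|Cx\|_\infty\le\varepsilon$.*

*Proof.* Let $K=2^p$, $p\ge1$, and $\beta=2^{1/3}$. Take a complete binary tree with $K^3$ leaves at height $0$ and the root at height $3p$. Attach a path of $K$ further vertices above the root. There is one unknown per vertex, so $n=2K^3-1+K\le3K^3$.

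Let $b$ be the indicator vector of the leaves. For a vertex $a$ of height $k$, put $v[a]=\beta^{\min\{k,3p\}}$. Each edge, with upper end $a$ and lower end $a'$, defines the row

$$x[a]-\frac{v[a]}{v[a']}\,x[a']$$

of $Cx$. Then $Cv=0$ and $\|C\|^2\le(1+\beta)(2+\beta)<9$. Since $\sum_{k\ge0}\beta^{-k}<5$,

$$\|v\|_1\le\|v\|^2=K^3\sum_{k=0}^{3p}\beta^{-k}+K^3\le6K^3 .$$

After fewer than $K$ products with $C$, the output $x$ vanishes at the top vertex. If $\|Cx\|_\infty\le\varepsilon$, then the ratio $x/v$ changes by at most $\varepsilon/v[a]$ along an edge with upper end $a$. Descending from the top, we find at every vertex

$$\frac{|x[a]|}{v[a]}\le\varepsilon\Big(K\cdot\frac1K+\sum_{k\ge1}\beta^{-k}\Big)\le5\varepsilon .$$

If also $\|g\|_\infty\le\varepsilon$, then (8.1) gives $K^3\le5\varepsilon\|v\|^2+\varepsilon\|v\|_1\le36\varepsilon K^3$, which is impossible. ∎

*Remark* 8.1. Assumption (8.2) of [6] asks only for a point of norm at most $c_0\|b\|$ in $\Omega_S$. The proof of Theorem 8.1 there substitutes this point for a point of $\Omega$, so it uses the assumption in the form (1.2). The weaker form is not sufficient. Take $A=I$, $b=(1,0,\dots,0)^\top$, $\Omega_S=\{x:\ x[1]\ge1\}$, and the equations $x[k+1]-2x[k]=0$ for $k<n$. Then $b\in\Omega_S$ and $\Omega\neq\emptyset$. However, $x[n]=0$ and $\|Cx\|\le\varepsilon<1$ imply $|x[1]|<1$. Hence a global span method needs at least $n-1$ products to satisfy (1.3).

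## 9. Comments and conclusions.

For problems satisfying (1.2) with block sparse matrices, the KKT residual can be made small in every block at a cost proportional to the number of blocks and to $1/\varepsilon$. Compared with [6], the estimate of an average is replaced by a local estimate, and the factor $\varepsilon^{-2}\log(2/\varepsilon)$ is replaced by $\varepsilon^{-1}$. The analysis does not use the rank or the smallest singular value of $C$, and it does not require a Lagrange multiplier for (1.1) to exist.

The lower bounds concern span methods. Proposition 8.1 counts block operations with blocks of dimension of order $1/\varepsilon$, so it does not show that the arithmetic bound of Corollary 7.4 is optimal in $\varepsilon$. We do not claim that the powers of $\kappa$ and $D$ in (7.1) are the best possible. Unlike SMALSE-M, the algorithm takes $a_{\min}$ and $c_0$ as input. Our estimates bound the total work rather than the parallel time, and we have not tested the method numerically.
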